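# The Sum Capacity of Rayleigh Massive MIMO with Finitely Many Sketched Channel Products

Claude

*Autonomous unpublished manuscript*

**Abstract**—Low-complexity precoders for massive MIMO avoid matrix inversion by forming a few products with the channel matrix or with sampled columns of it. We determine the largest sum-rate that such a transmitter can deliver, allowing arbitrary codes and arbitrary nonlinear processing between the products. We assume i.i.d. Rayleigh block fading with a fixed coherence length, no channel knowledge at the users, and a prescribed finite schedule of antenna groups. The numbers of antennas and users grow proportionally, and each product involves a sublinear number of vectors. The sum capacity per user is then an explicit finite-dimensional maximum. It is attained by an iteration that adds one dirty-paper layer per round. With $b$ passes over the channel, the smallest gap to the unrestricted sum capacity is asymptotic to $c/b$, with an explicit $c>0$. We also prove that cyclic sweeps are optimal for groups of equal size, and that each reading of a channel column yields at most one nat of sum-rate per channel use.

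**Index Terms**—Massive MIMO, sum capacity, sketching, dirty-paper coding, matrix-vector complexity.

## I. Introduction

Massive MIMO lets a base station (BS) with $M$ antennas serve $K$ users at once. As both numbers grow, the rate that the BS can deliver within a latency budget depends on how much computation it can spend on the channel matrix.

Without a computational limit, the sum capacity is attained by dirty-paper coding (DPC) [2]–[4]. Regularized zero-forcing (RZF) [5] is the usual linear substitute. Both normally require a matrix factorization that costs $O(MK^2)$ operations. Truncated polynomial expansion replaces the factorization by a few matrix-vector products [6], and daisy-chain methods process the antennas one after another [7]. Choi, Jiang, Shi, Liu and Letaief [1] precondition a Richardson iteration with a random sample of channel columns. They prove that its sum-rate converges geometrically to that of RZF.

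These results evaluate particular algorithms. They do not say what sum-rate is possible with a given number of iterations, or which columns the iterations should use. The closest optimality results concern other criteria:

- The best large-system SINR of a polynomial receiver is known [8].
- Matrix-vector lower bounds are known for the accuracy of linear solvers [9], [10].
- Message passing minimizes the estimation error among first-order methods [11]. As a receiver, it can approach capacity when the number of iterations is unlimited [12].

A transmitter need not solve a linear system or minimize a squared error, so these results do not bound its rate.

In this paper, we find the Shannon sum capacity under a limit on channel products. We work in the large-system limit with i.i.d. Rayleigh fading, a fixed coherence length, a prescribed schedule, and no channel knowledge at the users. Theorem 1 gives the capacity of every schedule. With $\alpha=\lim M/K$, it has the following consequences.

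- After $b$ passes over the channel, the gap to the DPC capacity is at least a fraction $1/(b+1)$ of the gap between DPC and RZF. The order $1/b$ is attainable, and we find the best constant.
- With $t$ full-array iterations, the capacity per user tends to $t\log(1+\alpha)$ at high SNR. Polynomial expansion gives $\log(1+\alpha+\dots+\alpha^t)$. For $M=K$, it therefore needs exponentially more iterations.
- For groups of equal size, a cyclic sweep is at least as good as any other order, including one that keeps returning to the same sketch.

The main step is a converse that splits an arbitrary transmitter into orthogonal layers and charges each layer for the interference not yet computed when that layer is chosen. We use Gaussian conditioning as in [13], and receiver cooperation as in [14]. Martingale descriptions of iterative algorithms appear in [15]. The layering is related to rate splitting [16], and its lattice implementation follows [17]. The inverse-difference transform in Lemma 2 is known in uplink-downlink duality [18], [19].

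### A. Outline

Sec. II states the model. Sec. III gives the capacity formula and the precoder that attains it. Sec. IV derives the tradeoff between passes and sum-rate. Sec. V gives numerical examples, and Sec. VI concludes. The appendices prove two lemmas and the converse.

### B. Notation

The conjugate transpose of $B$ is $B^*$. Its operator and Frobenius norms are $\|B\|_2$ and $\|B\|_F$. The symbol $\preceq$ denotes the positive semidefinite order. A standard Gaussian matrix has i.i.d. $\mathcal{CN}(0,1)$ entries. Logarithms are natural, and $\psi(x)=e^{-x}-1+x$.

## II. System Model and Problem Statement

### A. System Model

In each fading block of $T$ channel uses,
$$Y=HX+N,\qquad \|X\|_F^2\le TP. \tag{1}$$
Here $X\in\mathbb C^{M\times T}$ is the transmitted signal and $P>0$. The matrices $H\in\mathbb C^{K\times M}$ and $N\in\mathbb C^{K\times T}$ are standard Gaussian, independent of each other and across blocks.

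A code spans $n$ jointly encoded blocks, which may be viewed as subbands. The BS holds an independent uniform message for each user. It may share randomness with the users that is independent of the messages, channels and noise. User $k$ observes only row $k$ of each $Y$. Rates are measured in nats per channel use. They are achievable if the error probability vanishes as $n\to\infty$.

### B. Precoding with Sketched Channel Products

Partition the antennas into $G$ groups, so that $H=[H_1,\dots,H_G]$ with $H_g\in\mathbb C^{K\times M_g}$. Each $H_g$ is a column-sampling sketch of $H$. A *schedule* is a sequence $\sigma=(g_1,\dots,g_t)$ of groups.

**Definition 1.** A transmitter *follows* $\sigma$ with width $w$ if it learns the channel only in the following ways.

1. In round $j$, it chooses $F\in\mathbb C^{K\times w}$ and receives the adjoint product $H_{g_j}^*F$.
2. Before, between and after the rounds, it may form forward products $H_gV$ with $V\in\mathbb C^{M_g\times w}$. Their positions and groups form an arbitrary fixed finite pattern.

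Each product is performed in all $n$ blocks at once, with a separate argument in each block. The arguments and the signals $X$ may be arbitrary measurable functions of the messages, the randomness, and all earlier results in all blocks.

Let $C_{\sigma,K}$ be the supremum of the sum-rates achievable by such transmitters. We let $K\to\infty$ with $T$, $P$, $\sigma$ and the forward pattern fixed, and with
$$M_g/K\to\alpha_g>0,\qquad T\le w=o(K).$$
Put $\alpha=\sum_g\alpha_g$ and $\beta_j=\alpha_{g_j}$, and let $t_g$ be the number of rounds on group $g$. The number of *passes* is
$$b=\frac1\alpha\sum_{j=1}^t\beta_j=\frac1\alpha\sum_g\alpha_gt_g. \tag{2}$$

Polynomial expansion corresponds to $G=1$, and a daisy chain of panels to a cyclic schedule. A sample of antennas drawn independently of $H$ defines two groups. The model thus covers the iteration of [1] with uniform sampling, when it is applied to data symbols and its sketched systems are solved by a fixed number of inner iterations.

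### C. The Unrestricted Benchmarks

Let $\mu$ be the limiting eigenvalue distribution of $HH^*/K$. The large-system rates per user of DPC and of optimally regularized RZF are [20], [21]
$$C_\infty(P)=\int\log(1+Px)\,d\mu(x),\qquad R_{\rm RZF}(P)=-\log\int\frac{d\mu(x)}{1+Px}. \tag{3}$$
Let $a=a(P)\in(0,1)$ be the fixed point of
$$\phi(x)=1-\frac1{1+1/P+\alpha x}.$$
Put $a(0)=1$ and $\kappa=\kappa(P)=-\log a$. The Marchenko–Pastur formulas [22] read
$$R_{\rm RZF}=\log(1+\alpha Pa),\qquad C_\infty=R_{\rm RZF}+\alpha\psi(\kappa). \tag{4}$$

## III. Layered Sketching for Capacity-Achieving Precoding

### A. The Capacity Formula

Let $j^-$ and $j^+$ be the previous and next rounds on group $g_j$. They equal $0$ and $\infty$, respectively, if there is no such round. Let $m(g,i)$ be the first round $j\ge i$ on group $g$, or $\infty$ if there is none.

A *chain* $\Pi$ is a sequence of $T\times T$ matrices $0=\Pi_0\preceq\Pi_1\preceq\dots\preceq\Pi_t$. Starting from $A_\infty=S_{t+1}=0$, define for $j=t,\dots,1$
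$$D_j=(I+\Pi_jS_{j+1})^{-1}\Pi_j,\qquad A_j=(I+D_j)^{-1},\qquad S_j=S_{j+1}+\beta_j(A_j-A_{j^+}). \tag{5}$$
Equivalently,
$$S_i=\sum_g\alpha_gA_{m(g,i)}=\sum_{j:\ j^-<i\le j}\beta_jA_j. \tag{6}$$
The rate of the chain is
$$\mathcal R_\sigma(\Pi)=\sum_{j=1}^t\log\frac{\det(I+\Pi_jS_j)}{\det(I+\Pi_{j-1}S_j)}. \tag{7}$$

**Theorem 1.** *In the model and limit of Sec. II, every schedule satisfies*
$$\lim_{K\to\infty}\frac{C_{\sigma,K}}K=C_\sigma:=\frac1T\max_{\Pi:\ \operatorname{tr}\Pi_t\le TP}\mathcal R_\sigma(\Pi).$$
*Width $w=T$ and one forward product per round suffice to attain this limit.*

Recursion (5) can be read as a virtual uplink that runs the schedule backward. There, $\Pi_j$ is the covariance of the undecoded layers, $D_j$ is their estimation error, and $S_j$ is the accumulated signal-to-noise ratio.

We use two other forms of (7). With $Q_j=\Pi_j-\Pi_{j-1}$ and $\Omega_j=S_j^{-1}+\Pi_{j-1}$,
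$$\mathcal R_\sigma=\sum_j\log\det(I+\Omega_j^{-1}Q_j). \tag{8}$$
Hence, for a fixed chain, the rate increases with each $S_j$. Summation by parts gives
$$\mathcal R_\sigma=\log\det(I+\Pi_tS_{t+1})+\sum_j\log\det\big(I+\beta_jD_j(A_j-A_{j^+})\big). \tag{9}$$
The first term is zero here, but it will be needed in Sec. IV.

The matrix $D_j=(\Pi_j^{-1}+S_{j+1})^{-1}$, extended by continuity, increases with $\Pi_j$ and decreases with $S_{j+1}$. Backward induction in (5) therefore gives
$$A_1\succeq\dots\succeq A_t\succeq A_\infty,\qquad S_1\succeq\dots\succeq S_{t+1}. \tag{10}$$

### B. Two Lemmas

The first lemma separates a channel product into a controlled part and fresh interference.

**Lemma 1.** *For large $K$, each product in Definition 1 can be replaced by a step that reveals at least as much and has the following properties. Step $j$, on group $g$, produces $V_j\in\mathbb C^{M_g\times w}$ with orthonormal columns, orthogonal to the earlier $V$'s of that group. It reveals*
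$$H_gV_j=\sqrt{\alpha_g}\,U_j+Z_j+\mathcal E_j,\qquad \mathbb E\|\mathcal E_j\|_2^2=o(K). \tag{11}$$
*The error bound is uniform over transmitters. Moreover:*

1. *$Z_j$ is standard Gaussian, independent across blocks, and independent of everything generated before the step.*
2. *In an adjoint step, $U_j$ is determined before the step and satisfies $U_j^*U_j=KI$. It is orthogonal to the earlier $U$'s of its group, and together with them it spans the columns of the query.*
3. *In a forward step, $U_j=0$, and the $V$'s of the group span the columns of the query.*

The second lemma connects chains with downlink layers. Given a chain and positive semidefinite $T\times T$ matrices $\Sigma_j,\Psi_j$, define
$$\Phi_j=I+\sum_{i>j}\Sigma_i+\sum_{i\ge j}\Psi_i,\qquad \rho=\sum_j\log\det(I+\Phi_j^{-1}\Sigma_j), \tag{12}$$
$$p=\sum_j\operatorname{tr}\big(\Sigma_jS_j^{-1}-\Psi_j\Pi_j\big). \tag{13}$$

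**Lemma 2.** *Let $\nu>0$.*

*(i) If $\nu\Sigma_j=\Omega_j^{-1}-(\Omega_j+Q_j)^{-1}$ for all $j$, then $\rho\ge\mathcal R_\sigma(\Pi)+\nu(p-\operatorname{tr}\Pi_t)$.*

*(ii) If $\nu Q_j=\Phi_j^{-1}-(\Phi_j+\Sigma_j)^{-1}$ for all $j$, then $\mathcal R_\sigma(\Pi)\ge\rho+\nu(\operatorname{tr}\Pi_t-p)$.*

Both lemmas are proved in Appendix A.

### C. The Layered Sketching Precoder

Each round of Algorithm 1 adds a data layer and cancels part of the interference found in earlier rounds. Later layers are dirty-paper coded against the part that remains.

**Algorithm 1: Layered sketching precoder**

*Input:* a chain, the matrices (5), and layer covariances $\Sigma_1,\dots,\Sigma_t$.

*Initialize:* $X=0$, $L_0=0$, $D_0=0$.

*For* $j=1,\dots,t$, in every block:

1. Encode a layer $E_j\in\mathbb C^{K\times T}$ with row covariance $\Sigma_j$ against the known interference $\sum_{i<j}(E_i+\widetilde L_i)$.
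2. Set $J_j=E_jS_j^{-1}-L_{j-1}D_{j-1}$ and $F_j=\sum_{j^-<i\le j}J_iA_j$.
3. Perform the adjoint step of Lemma 1 with query $F_j$. Set $C_j=\sqrt{\beta_j}\,U_j^*F_j/K$, and add $V_jC_j$ to the rows of $X$ in group $g_j$.
4. Set $L_j=H_{g_j}V_jC_j-\beta_jF_j$ and $\widetilde L_j=L_j(I-D_jS_{j+1})$.

*Output:* $X$, scaled down to satisfy (1) if necessary.

By (6), $\sum_j\beta_jF_j=\sum_iJ_iS_i$. Before the final scaling, we therefore have the exact identity
$$HX=\sum_{j=1}^t(E_j+\widetilde L_j). \tag{14}$$

### D. Rate Analysis

*Proof of Theorem 1.* The converse is in Appendix B. We prove achievability here.

*The layers.* Fix $\varepsilon>0$. By [23], there are a dimension $d$ and a lattice $\mathcal L\subset\mathbb C^d$ with the following properties. A uniform point of its Voronoi cell is centered and has unit variance in each coordinate. The cell volume is at least $(\pi e)^de^{-\varepsilon d}$.

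The matrices $\Psi_j$, and hence $\Phi_j$, are specified in (15) below. Choose an invertible $O_j$ with $O_j^*\Phi_jO_j=I$ and $O_j^*\Sigma_jO_j=\operatorname{diag}(\gamma_{j\tau})_{\tau\le T}$. Set
$$E_j=\Xi_j\operatorname{diag}(\sqrt{\gamma_{j\tau}})\,O_j^{-1}.$$
Across $d$ blocks, entry $(k,\tau)$ of $\Xi_j$ is the vector
$$\xi=[v-cs-u]\bmod\mathcal L,\qquad c=\frac{\sqrt{\gamma_{j\tau}}}{1+\gamma_{j\tau}}.$$
Here $v$ is a code symbol for user $k$, and $u$ is an independent uniform dither known to that user. The vector $s$ is entry $(k,\tau)$ of $\sum_{i<j}(E_i+\widetilde L_i)O_j$. The dithers make all the vectors $\xi$ independent and uniform on the cell. They are also independent of the code symbols, the channels and the noise.

*Second moments.* Put $\Lambda_0=0$ and define
$$\begin{aligned}
\Lambda_j&=\beta_jA_j\sum_{j^-<i\le j}\big(S_i^{-1}\Sigma_iS_i^{-1}+D_{i-1}\Lambda_{i-1}D_{i-1}\big)A_j,\\
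\Psi_j&=(I-D_jS_{j+1})^*\Lambda_j(I-D_jS_{j+1}).
\end{aligned}\tag{15}$$
Fix a block, and write $B\approx B'$ if $\|B-B'\|_F/\sqrt K\to0$ in probability. We show by induction that
$$U_jC_j\approx\sqrt{\beta_j}F_j,\qquad C_j^*C_j\to\Lambda_j,\qquad L_j\approx Z_jC_j.$$

Each of $\Xi_1,Z_1,\Xi_2,Z_2,\dots$ has i.i.d. centered entries of unit variance and is independent of everything generated before it in the block. Its Gram matrix divided by $K$ thus tends to $I$. Its inner products with earlier matrices of norm $O(\sqrt K)$ are $o(K)$.

By the induction hypothesis, $F_j$ is asymptotically a combination of $\Xi_i$ and $Z_{i-1}$, for $j^-<i\le j$, with coefficients bounded in probability. All these matrices are generated after $U_{j^-}$. Hence $F_j$ is asymptotically orthogonal to the earlier $U$'s of its group, which gives the first claim. Computing $F_j^*F_j/K$ gives the second, and (11) gives the third.

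It follows that the matrices $E_j$, $\widetilde L_j$ and $N$ are asymptotically orthogonal. Their normalized Gram matrices tend to $\Sigma_j$, $\Psi_j$ and $I$. The limits also hold in expectation, because the normalized norms in Algorithm 1 are bounded by polynomials in $\|H\|_2/\sqrt K$, which has bounded moments.

*Power.* We have $\|X\|_F^2=\sum_j\|C_j\|_F^2\to\sum_j\operatorname{tr}\Lambda_j$. Equations (6) and (15) give
$$\sum_j\operatorname{tr}\big(\Lambda_j(I+D_j)\big)=\sum_j\operatorname{tr}(\Sigma_jS_j^{-1})+\sum_j\operatorname{tr}(\Lambda_jD_jS_{j+1}D_j).$$
Also,
$$D_j-D_jS_{j+1}D_j=(I-D_jS_{j+1})\Pi_j(I-D_jS_{j+1})^*.$$
The limiting power therefore equals $p$ in (13).

Take a maximizing chain, and choose $\Sigma_j$ as in Lemma 2(i). The limiting power is a positive multiple of $1/\nu$, so we can choose $\nu$ with $p=\operatorname{tr}\Pi_t\le TP$. Then $\rho\ge TC_\sigma$. The final scaling factor tends to one in probability and does not change the limiting second moments.

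*Decoding.* By (14), entry $(k,\tau)$ of $YO_j$ across the $d$ blocks is $y=\sqrt{\gamma_{j\tau}}\,\xi+s+z$. Averaged over users and coordinates, $\mathbb E|z|^2\to1$ and $\mathbb E\bar\xi z\to0$. User $k$ forms
$$[cy+u]\bmod\mathcal L=\Big[v-\frac{\xi}{1+\gamma_{j\tau}}+cz\Big]\bmod\mathcal L.$$
The additive noise depends only on the $\xi$'s, the channels and $N$. It is thus independent of all code symbols, and i.i.d. across sets of $d$ blocks.

Let $e_k$ be its mean square per coordinate. A uniform input to this memoryless channel achieves at least $-\log e_k-\varepsilon$ nats per block. The average of $e_k$ over users tends to $1/(1+\gamma_{j\tau})$. By Jensen's inequality, summing over $j$ and $\tau$ gives a limiting rate per user of at least $\rho/T-t\varepsilon$. Since $\varepsilon$ is arbitrary, $C_\sigma$ is achievable. ∎

### E. Time Complexity

Round $j$ computes $H_{g_j}^*U_j$ and $H_{g_j}V_j$. All rounds together take $(2b+o(1))MK$ complex multiplications per channel use. Orthogonalization and lattice reduction take $O(M+K)$ operations, with a constant depending on $t$, $T$ and $\varepsilon$. Only $T\times T$ matrices are inverted. The single-user outer codes are not counted.

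## IV. The System Sum-Rate Analysis with a Limited Number of Passes

All results in this section concern the limit $C_\sigma$ of Theorem 1. They hold for every fixed $T$.

**Theorem 2.** *Every schedule with $b$ passes satisfies*
$$C_\infty-C_\sigma\ \ge\ \sum_g\alpha_g(t_g+1)\,\psi\Big(\frac\kappa{t_g+1}\Big)\ \ge\ \alpha(b+1)\,\psi\Big(\frac\kappa{b+1}\Big)\ \ge\ \frac{C_\infty-R_{\rm RZF}}{b+1}.$$

*Proof.* Fix a feasible chain, and let $p_1,\dots,p_T$ be the eigenvalues of $\Pi_t$. Put $\bar A=a(\Pi_t)$. Rerun (5) from the terminal values $A_\infty=\bar A$ and $S_{t+1}=\alpha\bar A$. The first equality in (6) still holds, and backward induction shows that no $S_j$ decreases. By (8), the rate does not decrease. The fixed-point equation gives $A_t=\bar A$, so (10) remains valid.

For $A,B\succ0$, let $\mathsf d(A,B)=\operatorname{tr}(B^{-1}A)-T-\log\det(B^{-1}A)$. Direct expansion gives
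$$\operatorname{tr}\big((B^{-1}-I)(B-A)\big)=\mathsf d(A,I)-\mathsf d(B,I)-\mathsf d(A,B). \tag{16}$$
Bound each log-determinant in the sum in (9) by the corresponding trace, and apply (16). With $r=t_g+1$, the rounds on group $g$ contribute at most
$$\alpha_g\Big[\mathsf d(\bar A,I)-\sum_{l=1}^{r}\mathsf d(B_{l-1},B_l)\Big].$$
Here $B_0=\bar A$, $B_r=I$, and the other $B_l$ are the group's matrices $A_j$ in reverse order.

Let $\delta_{l1}\ge\dots\ge\delta_{lT}$ be the logarithms of the eigenvalues of $B_{l-1}^{-1}B_l$. Then $\mathsf d(B_{l-1},B_l)=\sum_i\psi(\delta_{li})$. Horn's theorem [24] states that the logarithms of the singular values of a product are majorized by the sum of the ordered logarithms for its factors. Applied to the factors $B_l^{1/2}B_{l-1}^{-1/2}$, it shows that $(\sum_l\delta_{li})_i$ majorizes $(\kappa(p_i))_i$. Convexity of $\psi$ gives
$$\sum_{l,i}\psi(\delta_{li})\ge\sum_ir\,\psi\Big(\frac1r\sum_l\delta_{li}\Big)\ge\sum_ir\,\psi\Big(\frac{\kappa(p_i)}r\Big).$$
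Using (4), we obtain
$$\mathcal R_\sigma(\Pi)\le\sum_{i,g}\frac{\alpha_g}\alpha f_{t_g+1}(p_i),\qquad f_r=C_\infty-\alpha r\,\psi(\kappa/r).$$

We claim that $f_r$ is increasing and concave in the power. Both functions in (3) have these properties. For $R_{\rm RZF}$, this holds because a harmonic mean of positive affine functions is concave. The fixed point $a$ decreases with the power, so (4) gives $C_\infty'-R_{\rm RZF}'=\alpha(1-a)\kappa'\ge0$. Furthermore,
$$f_r'=(1-\omega)C_\infty'+\omega R_{\rm RZF}',\qquad \omega=\frac{1-a^{1/r}}{1-a}\in(0,1].$$
The weight $\omega$ is a secant slope of the concave function $x^{1/r}$, so it is nondecreasing in the power. Thus $f_r'$ is nonnegative and nonincreasing. Jensen's inequality over $i$ proves the first bound.

The second bound follows from (2) and the convexity of $r\mapsto r\psi(\kappa/r)$. Finally, $\psi(x)/x^2=\int_0^1(1-u)e^{-ux}\,du$ is decreasing. Hence $r\psi(\kappa/r)\ge\psi(\kappa)/r$ for $r\ge1$, which gives the third bound. ∎

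In particular, suppose that a sketch contains a fraction $\lambda$ of the antennas, and that the other antennas are visited $q$ times. The gap is then at least
$$(1-\lambda)\,\frac{C_\infty-R_{\rm RZF}}{q+1},$$
however many rounds are spent on the sketch.

**Proposition 3.** *Among schedules of $t$ rounds on $G$ groups of equal size, the cyclic schedule $1,2,\dots,G,1,2,\dots$ has the largest capacity.*

*Proof.* Fix a chain, and mark the matrices of the cyclic schedule by $\circ$. Suppose that $S_{j+1}\preceq S_{j+1}^\circ$ and $A_l\preceq A_l^\circ$ for all $l>j$. Then $A_j\preceq A_j^\circ$. By (6), $GS_j/\alpha$ is a sum of at most $G$ matrices $A_l$ with distinct indices $l\ge j$. Hence (10) gives
$$S_j\preceq\frac\alpha G\sum_{l=j}^{\min(j+G-1,\,t)}A_l^\circ=S_j^\circ.$$
Backward induction and (8) complete the proof. ∎

The next theorem shows that Theorem 2 has the best leading constant. Let $C^\star(b)$ be the supremum of $C_\sigma$ over all partitions and all schedules with at most $b$ passes.

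**Theorem 4.** *Fix $\alpha$ and $P$. As the integer $b$ tends to infinity, the cyclic schedule with $b$ passes over $G$ equal groups satisfies*
$$C_\infty-C_\sigma\le(1+o(1))\Big(\alpha+\frac1G\Big)\frac{\kappa^2}{2b},$$
*uniformly in $G$. Consequently,*
$$\lim_{b\to\infty}b\,\big(C_\infty-C^\star(b)\big)=\frac{\alpha\kappa^2}2.$$

*Proof.* We use multiples of the identity and treat them as scalars. Put $x_i=A_{t+1-i}$ and $s_i=S_{t+1-i}$, with $x_i=0$ for $i\le0$. Then (5) becomes
$$s_i=\frac\alpha G\sum_{l=i-G+1}^ix_l,\qquad \frac1{\Pi_{t+1-i}}=\frac{x_i}{1-x_i}-s_{i-1}. \tag{17}$$
A sequence $x_i\in(0,1]$ defines a feasible chain if the last expression starts at $1/P$ and is nondecreasing.

Let $b_0=\lceil\sqrt b\rceil$ and $i_0=b_0G$. For $i\le i_0$, take $\Pi_{t+1-i}=P$, so that $x_i=\phi(s_{i-1}/\alpha)$. The function $\phi$ is increasing and concave. With $\theta=1-\phi(0)/a\in(0,1)$, it therefore satisfies
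$$0\le a-\phi(x)\le\theta(a-x)\quad(0\le x\le a),\qquad \phi'(a)=\alpha(1-a)^2\le\theta.$$
Induction over the passes gives $a-\epsilon\le x_i\le a$ for $i_0-G\le i\le i_0$, where $\epsilon=\theta^{b_0-1}=o(1/b)$.

For $i>i_0$, put
$$x_i=a\,e^{(i-i_0)\delta/G},\qquad \delta=\frac\kappa{b-b_0}.$$
Let $y_i=\max(x_i,a)$. For $i_0\le i<t$,
$$\frac{x_{i+1}}{1-x_{i+1}}-\frac{x_i}{1-x_i}\ge\frac{y_i\delta}{G(1-a)^2}\ge\frac{\alpha y_i\delta}{G\theta},\qquad s_i-s_{i-1}\le\frac\alpha G(y_i\delta+\epsilon).$$
Thus (17) defines a feasible chain for all large $b$, independently of $G$.

In (9), the terms with $i\le i_0$ telescope to $\log(1+Ps_{i_0})\ge R_{\rm RZF}-\alpha P\epsilon$. Each remaining term is at least $\log(1+z_i)$, where
$$z_i=\frac\alpha G\,(y_i^{-1}-1)(y_i-y_{i-G}).$$
The identity $a=(1-a)(1/P+\alpha a)$ implies $\alpha(1-a)\le1$. Hence $0\le z_i\le\delta/G$, and $\sum_{i>i_0}z_i^2\le\kappa\delta/G$.

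Now apply (16) along each group, from $a$ to $1$. The logarithmic increments are at most $\delta$ and sum to $\kappa$. Since $\psi(x)\le x^2/2$ for $x\ge0$,
$$\sum_{i>i_0}z_i\ge\alpha\psi(\kappa)-\frac{\alpha\kappa\delta}2.$$
The first claim follows from (4) and $\log(1+z)\ge z-z^2/2$. Letting $G\to\infty$ and applying Theorem 2 proves the second. ∎

We finally consider few passes and high SNR.

**Theorem 5.** *(i) Every schedule with $b$ passes satisfies*
$$C_\sigma+\frac{e^{C_\sigma}-1}P\le\alpha b.$$
*For $0<b\le1$, the value $C^\star(b)$ satisfies this relation with equality.*

*(ii) For every fixed schedule, $\lim_{P\to\infty}C_\sigma=\sum_{j=1}^t\log(1+\beta_j)$.*

*Proof.* (i) In the recursion, give every round a new group of size $\beta_j$. By (6) and backward induction, no $S_j$ decreases, and so the rate does not decrease. Formula (9) becomes
$$\sum_j\log\det\big(I+\beta_j(I-A_j)\big).$$
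Raising every $\Pi_j$, $j\ge1$, to $\Pi_t$ can only lower the matrices $A_j$, so this sum does not decrease either.

All matrices now commute. An eigenvalue $p_i$ of $\Pi_t$ contributes $r_i=\log(1+p_is_i)$, where $s_i>0$ is the corresponding eigenvalue of $\sum_j\beta_jA_j$. The inequalities $z-z^2/2\le\log(1+z)\le z$ give
$$\alpha b-\frac12\sum_j\beta_j^2\le r_i+s_i\le\alpha b. \tag{18}$$
Thus $p_i\ge(e^{r_i}-1)/(\alpha b-r_i)$. The right side is convex and increasing on $[0,\alpha b)$, so Jensen's inequality proves the bound.

For $b\le1$, use $t$ distinct groups of size $\alpha b/t$ and the chain $\Pi_j=PI$. The lower bound in (18) gives equality as $t\to\infty$.

(ii) Each term of the sum in (9) is at most $T\log(1+\beta_j)$, because $D_jA_j\preceq I$ and $A_{j^+}\succeq0$. For the matching bound, take $\Pi_j=P^{j/t}I$. Backward induction gives $S_{j+1}=O(P^{-(j+1)/t})$ and $D_j\sim P^{j/t}I$. Hence $D_j(A_j-A_{j^+})\to I$. ∎

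The adjoint products read $(\alpha b+o(1))K$ columns, counted with repetition. Part (i) therefore limits the sum-rate to one nat per channel use for each column read. It also shows that the single-pass signal-to-interference ratio $e^{M/K}$ found in [7] has the largest possible exponent.

## V. Numerical Examples

The values in this section are evaluations of the formulas above.

For $G=1$ and the constant chain $\Pi_j=PI$, recursion (5) reduces to the SINR recursion of the best polynomial with $t$ terms [8]. Its rate tends to $\log(1+\alpha+\dots+\alpha^t)$ as $P\to\infty$. Table I compares this with Theorem 5(ii).

**Table I. High-SNR limits for $M=K$, in nats per user**

| Passes $b$ | 1 | 2 | 4 | 8 |
|---|---|---|---|---|
| Polynomial expansion | 0.69 | 1.10 | 1.61 | 2.20 |
| Capacity, full-array products | 0.69 | 1.39 | 2.77 | 5.55 |
| Capacity, cyclic sweeps with $G\to\infty$ | 1 | 2 | 4 | 8 |

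In this limit, a polynomial needs $2^t-1$ terms to match $t$ full-array rounds of Algorithm 1.

For $\alpha=2$ and $P=10$, we have $R_{\rm RZF}\approx2.472$ and $C_\infty\approx2.780$. One full-array round has capacity $1.036$, while one pass over small groups approaches $1.603$. The constant in Theorem 4 is $\alpha\kappa^2/2\approx0.375$. By Theorem 2, every schedule needs more than 36 passes to come within $0.01$ nat per user of $C_\infty$.

## VI. Conclusion

We determined the large-system sum capacity of the i.i.d. Rayleigh downlink when the BS learns the channel through a prescribed sequence of sketched products and the users have no channel knowledge. One dirty-paper layer per round attains it. Although the RZF rate can be approached geometrically, the smallest gap to the DPC capacity after $b$ passes is asymptotic to $\alpha\kappa^2/(2b)$. The converse does not cover channel-dependent sampling, direct factorization of a sketch, correlated fading, or coherence lengths that grow with $K$.

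## Appendix A: Minor Results

We use the standard bound
$$\mathbb E\|Z^*Z/m-I\|_2=O\big(\sqrt{w/m}+w/m\big) \tag{19}$$
for an $m\times w$ standard Gaussian matrix $Z$ [25]. We also use $\|\Gamma^{1/2}-I\|_2^2\le\|\Gamma-I\|_2$ for $\Gamma\succeq0$.

*Proof of Lemma 1.* For each group and block, let $\mathcal U$ and $\mathcal V$ be the spans of its earlier $U$'s and $V$'s. Let $\mathsf P$ denote orthogonal projection. We maintain two properties.

- The matrix $H_g\mathsf P_{\mathcal V}$ is known, and $H_g^*\mathcal U\subset\mathcal V$.
- Given everything revealed, $H_g\mathsf P_{\mathcal V}^\perp$ has the law of $\mathsf P_{\mathcal U}^\perp H'\mathsf P_{\mathcal V}^\perp$ with $H'$ standard Gaussian, independently across groups and blocks.

For an adjoint query, choose $U_j$ as in item 2. Reveal
$$\mathsf P_{\mathcal V}^\perp H_g^*U_j/\sqrt K=V_j\Gamma,$$
where the right side is the polar decomposition. The left side is a standard Gaussian matrix in $\mathcal V^\perp$, which has dimension $M_g-O(w)$. By (19), $\mathbb E\|\Gamma-\sqrt{\alpha_gK}\,I\|_2^2=o(K)$. The answer to the query is now determined.

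Add the columns of $U_j$ to $\mathcal U$, and reveal
$$H_gV_j=U_j\Gamma/\sqrt K+\mathsf P_{\mathcal U}^\perp H_gV_j.$$
With an independent standard Gaussian $Z'$, put $Z_j=\mathsf P_{\mathcal U}^\perp H_gV_j+\mathsf P_{\mathcal U}Z'$. Given the past, $Z_j$ is standard Gaussian. Then (11) holds with
$$\mathcal E_j=U_j\big(\Gamma/\sqrt K-\sqrt{\alpha_g}\,I\big)-\mathsf P_{\mathcal U}Z',$$
since $\mathbb E\|\mathsf P_{\mathcal U}Z'\|_2^2=O(w)$.

For a forward query, choose $V_j$ as in item 3 and reveal $H_gV_j=\mathsf P_{\mathcal U}^\perp H_gV_j$. Define $Z_j$ in the same way.

In both cases, add the columns of $V_j$ to $\mathcal V$. Each revelation exposes an orthogonal component of a conditionally Gaussian matrix, selected using only the past. The two properties are therefore preserved. ∎

*Proof of Lemma 2.* Let $\Phi,\Omega\succ0$ and $\Sigma\succeq0$, and suppose that $\nu Q=\Phi^{-1}-(\Phi+\Sigma)^{-1}$. We first show
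$$\log\det(I+\Omega^{-1}Q)\ge\log\det(I+\Phi^{-1}\Sigma)+\nu\operatorname{tr}(Q\Phi-\Sigma\Omega). \tag{20}$$
Scaling $Q$ and $\Omega$ reduces to $\nu=1$. A congruence on $(\Phi,\Sigma)$, with the inverse congruence on $(Q,\Omega)$, reduces to $\Phi=I$. The function
$$\Omega\mapsto\log\det(I+\Omega^{-1}Q)+\operatorname{tr}(\Sigma\Omega)=\int_0^1\operatorname{tr}\big(Q(\Omega+uQ)^{-1}\big)\,du+\operatorname{tr}(\Sigma\Omega)$$
is convex. Its gradient $(\Omega+Q)^{-1}-\Omega^{-1}+\Sigma$ vanishes at $\Omega=(I+\Sigma)^{-1}$. Its value there is $\log\det(I+\Sigma)+\operatorname{tr}Q$. This proves (20).

Exchanging the order of summation gives
$$\sum_j\operatorname{tr}(Q_j\Phi_j)=\operatorname{tr}\Pi_t+\sum_j\operatorname{tr}(\Sigma_j\Pi_{j-1}+\Psi_j\Pi_j).$$
Hence $\sum_j\operatorname{tr}(Q_j\Phi_j-\Sigma_j\Omega_j)=\operatorname{tr}\Pi_t-p$. Summing (20) and using (8) proves (ii). Interchanging $(\Phi,\Sigma)$ with $(\Omega,Q)$ in (20) proves (i). ∎

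## Appendix B: Proof of the Converse in Theorem 1

Every $o(K)$ term below is uniform over codes, code lengths and blocks.

### Step 1: Reduction to one block

Append the forward products $H_gX_g$ for all $g$, where $X_g$ consists of the rows of $X$ in group $g$. Replace all products by the steps of Lemma 1, and renumber these steps $1,\dots,t$.

In (5), treat each forward step as a round on its own fictitious group, with $\beta_j=0$. Such a round has $S_j=S_{j+1}$. Its term in (7) merges with the next term, or vanishes if no adjoint step follows. Thus $C_\sigma$ is unchanged.

Let $\mathcal F_0$ be generated by the messages and the transmitter's randomness. Let $\mathcal F_j$ also contain everything generated through step $j$ in all blocks. In each block, $X_g$ is a sum of terms $V_jC_j$ with $\mathcal F_t$-measurable $C_j\in\mathbb C^{w\times T}$. Therefore
$$Y=\sum_j\big(\sqrt{\beta_j}\,U_j+Z_j+\mathcal E_j\big)C_j+N,\qquad \sum_j\|C_j\|_F^2\le TP. \tag{21}$$

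Let the users cooperate. By Fano's inequality, it suffices to bound $I(\mathcal F_0;Y^n)/(nT)$. The matrices $HX$ are $\mathcal F_t$-measurable, so the chain rule gives
$$I(\mathcal F_0;Y^n)\le h(Y^n)-h(N^n)-\sum_jI(Z_j^n;Y^n\mid\mathcal F_{j-1}).$$
The matrices $Z_j$ of different blocks are independent given $\mathcal F_{j-1}$. The right side is therefore at most the sum over blocks of
$$\mathcal I=h(Y)-h(N)-\sum_jI(Z_j;Y\mid\mathcal F_{j-1}). \tag{22}$$
We fix a block and prove that $\mathcal I\le KTC_\sigma+o(K)$.

### Step 2: Fixing the coefficients

Round $(C_j)_j$ to a point $\Theta=(\hat C_j)_j$ of a $(w/K)$-net of the ball in (21). This ball has real dimension $2twT$. A net can thus be chosen so that the entropy of $\Theta$ satisfies
$$\mathsf H(\Theta)=O\big(w\log(K/w)\big)=o(K).$$
Let $\mathcal G_j$ be generated by $\mathcal F_j$ and $\Theta$. For random matrices with $K$ rows, write
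$$\langle B,B'\rangle=K^{-1}\mathbb E[B^*B'\mid\Theta],\qquad \langle B\rangle=\langle B,B\rangle.$$

Put $\bar Z_j=\mathbb E[Z_j\mid\mathcal G_{j-1}]$. The divergence of any law from the standard complex Gaussian law is at least the squared norm of its mean. Hence
$$\mathbb E\|\bar Z_j\|_F^2\le I(Z_j;\Theta\mid\mathcal F_{j-1})\le\mathsf H(\Theta).$$
Let $\Gamma_j=\langle Z_j-\bar Z_j\rangle=\langle Z_j\rangle-\langle\bar Z_j\rangle$. By (19), $\mathbb E\|\Gamma_j-I\|_2\to0$. The matrix $\Gamma_j$ is invertible, since $\Theta$ takes finitely many values and so $Z_j$ has a density given $\mathcal G_{j-1}$. Define
$$\hat Z_j=(Z_j-\bar Z_j)\Gamma_j^{-1/2},\qquad \hat Y=\sum_j\big(\sqrt{\beta_j}\,U_j+\hat Z_j\big)\hat C_j+N.$$
Then $\hat Z_j$ is $\mathcal G_j$-measurable, $\mathbb E[\hat Z_j\mid\mathcal G_{j-1}]=0$, and $\langle\hat Z_j\rangle=I$.

For any function $B$ of $\Theta$ with bounded Frobenius norm, these estimates and (21) give
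$$\mathbb E\|(Z_j-\hat Z_j)B\|_F^2=o(K),\qquad \mathbb E\|Y-\hat Y\|_F^2=o(K). \tag{23}$$

### Step 3: Orthogonal layers

For each actual group, put $W_g=\sum_{j:g_j=g}U_j\hat C_j$. Its martingale increments are
$$W_{g,i}=\mathbb E[W_g\mid\mathcal G_{i-1}]-\mathbb E[W_g\mid\mathcal G_{i-2}],\qquad 1\le i\le t,$$
where the second term is zero for $i=1$. They are orthogonal and sum to $W_g$. The terms $U_j\hat C_j$ with $j<i$ are $\mathcal G_{i-2}$-measurable. Since the $U_j$ of one group are orthogonal,
$$\sum_{l\ge i}\langle W_{g,l}\rangle\preceq\sum_{j\ge i:\ g_j=g}\hat C_j^*\hat C_j. \tag{24}$$

Put $\Delta_i=\sum_g\sqrt{\alpha_g}\,W_{g,i}$ and $\Delta_{t+1}=0$. Define
$$B_j=\langle\hat Z_j,\Delta_{j+1}\rangle,\qquad E_1=\Delta_1,\qquad E_{j+1}=\Delta_{j+1}-\hat Z_jB_j,\qquad R_j=\hat C_j+B_j.$$
Then
$$\hat Y=\sum_{j=1}^t(E_j+\hat Z_jR_j)+N. \tag{25}$$
All $2t+1$ terms are orthogonal for $\langle\cdot,\cdot\rangle$. Indeed, $E_{j+1}$ is orthogonal to $\hat Z_j$ by construction, martingale increments at different times are orthogonal, and $N$ is independent of $\mathcal G_t$. Each $E_j$ is $\mathcal G_{j-1}$-measurable. The norms $\|R_j\|_F$ are bounded, because $\|B_j\|_F^2\le\operatorname{tr}\langle\Delta_{j+1}\rangle\le\alpha TP$.

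Set $\Sigma_j=\langle E_j\rangle$ and $\Psi_j=R_j^*R_j$, and define $\Phi_j$ and $\rho$ by (12). All of these are functions of $\Theta$.

### Step 4: The information bound

Let $\varphi_\Phi$ be the density of a $K\times T$ matrix whose rows $y$ are independent circular Gaussians with $\mathbb E y^*y=\Phi$. By (25), $\langle\hat Y\rangle=\Phi_1+\Sigma_1\succeq I$. Together with (23), this gives
$$h(Y)\le\mathsf H(\Theta)-\mathbb E\log\varphi_{\Phi_1+\Sigma_1}(Y)=h(N)+K\,\mathbb E\log\det(\Phi_1+\Sigma_1)+o(K). \tag{26}$$

Next, let $\Phi_j'=\Phi_j-\Psi_j\succeq I$, and define
$$Y_j=Y-\sum_{i\le j}E_i-\sum_{i<j}\hat Z_iR_i,\qquad f_j=\log\frac{\varphi_{\Phi_j'}(Y_j-Z_jR_j)}{\varphi_{\Phi_j}(Y_j)}.$$
The matrix $Y_j$ is determined by $(Y,\mathcal G_{j-1})$. With these held fixed, $e^{f_j}$ integrates to one over a standard Gaussian $Z_j$. The variational formula for divergence therefore yields
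$$I(Z_j;Y\mid\mathcal F_{j-1})+\mathsf H(\Theta)\ge I(Z_j;Y,\mathcal G_{j-1})\ge\mathbb Ef_j.$$

By (23) and (25), up to errors of mean square $o(K)$, the matrices $Y_j$ and $Y_j-Z_jR_j$ have $\langle\cdot\rangle$ equal to $\Phi_j$ and $\Phi_j'$. Both quadratic forms in $f_j$ thus have expectation $KT+o(K)$, and they cancel. Hence
$$I(Z_j;Y\mid\mathcal F_{j-1})\ge K\,\mathbb E\log\frac{\det\Phi_j}{\det\Phi_j'}-o(K). \tag{27}$$
We have $\Phi_j'=\Phi_{j+1}+\Sigma_{j+1}$ for $j<t$, and $\Phi_t'=I$. Substituting (26) and (27) into (22) gives
$$\mathcal I\le K\,\mathbb E\rho+o(K). \tag{28}$$

### Step 5: The power bound

It remains to prove that $\rho\le TC_\sigma$ for each value of $\Theta$. This is trivial if all $\Sigma_j$ vanish. Otherwise, define a chain by
$$\nu Q_j=\Phi_j^{-1}-(\Phi_j+\Sigma_j)^{-1},$$
with $\nu>0$ chosen so that $\operatorname{tr}\Pi_t=TP$. By Lemma 2(ii), it suffices to show that $p\le TP$.

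After the last adjoint step, $S_j$, $\Delta_j$, $B_{j-1}$, $\Sigma_j$ and $Q_j$ all vanish. For those indices, terms containing $S_j^{-1}$ are read as zero, both here and in Lemma 2.

For row vectors $x_l$ and matrices $\Upsilon_l\succ0$, the Cauchy–Schwarz inequality gives
$$\Big(\sum_lx_l\Big)\Big(\sum_l\Upsilon_l\Big)^{-1}\Big(\sum_lx_l\Big)^*\le\sum_lx_l\Upsilon_l^{-1}x_l^*. \tag{29}$$
By (24), $W_{g,i}=0$ when $m(g,i)=\infty$. Applying (29) to the rows of $\Delta_i$, with the decomposition (6), yields
$$\operatorname{tr}\big(\langle\Delta_i\rangle S_i^{-1}\big)\le\sum_{g:\ m(g,i)<\infty}\operatorname{tr}\big(\langle W_{g,i}\rangle A_{m(g,i)}^{-1}\big).$$
By (10), the weights $A_{m(g,i)}^{-1}$ are nondecreasing in $i$. Summation by parts and (24) therefore give
$$\sum_i\operatorname{tr}\big(\langle\Delta_i\rangle S_i^{-1}\big)\le\sum_j\operatorname{tr}\big(\hat C_j^*\hat C_jA_j^{-1}\big)\le TP+\sum_j\operatorname{tr}\big(\hat C_j^*\hat C_jD_j\big). \tag{30}$$

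Now apply (29) to $\hat C_j=R_j-B_j$ with the matrices $\Pi_j^{-1}$ and $S_{j+1}$, using continuity if $\Pi_j$ is singular. This gives
$$\operatorname{tr}\big(\hat C_j^*\hat C_jD_j\big)\le\operatorname{tr}(\Psi_j\Pi_j)+\operatorname{tr}\big(B_j^*B_jS_{j+1}^{-1}\big). \tag{31}$$
Finally, $\langle\Delta_1\rangle=\Sigma_1$ and $\langle\Delta_{j+1}\rangle=\Sigma_{j+1}+B_j^*B_j$. When (31) is inserted into (30), the terms in $B_j$ cancel and leave $p\le TP$.

Hence $\rho\le\mathcal R_\sigma(\Pi)\le TC_\sigma$. By (28), $\limsup_{K\to\infty}C_{\sigma,K}/K\le C_\sigma$. ∎
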